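# The Price of an Index: Minimax Sample Complexity of Learning Whittle Index Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to learn the Whittle index policy of a large indexable Markov decision process (MDP). The learner must return one index per state, whose threshold policies are $\varepsilon$-optimal for all activation penalties. For arms with $S$ states, bias span $H$ and return time $\tau$, we give a polynomial-time model-based algorithm that uses $\tilde O(SH\tau^2/\varepsilon^2)$ samples, with no dependence on the gaps between indices. Our main result is a matching lower bound for all adaptive learners. It holds when $H$ and $1/(\tau\varepsilon)$ are at least polylogarithmic and $S$ exceeds a fixed power of $\tau/\varepsilon$. Separate near-optimal policies for the penalties involved need only $\tilde O(SH/\varepsilon^2)$ samples. The index form therefore costs a factor $\tau^2$, although the true optimal policies have this form. With a discount factor $\beta$, the classical dependence $(1-\beta)^{-3}$ becomes $(1-\beta)^{-5}$. At much higher accuracy the factor $\tau^2$ disappears for unrestricted learners, but it remains for polynomial-time learners unless $\mathrm{NP}=\mathrm{RP}$.

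## 1 Introduction

Restless bandits describe the sharing of a scarce resource among projects, called arms, that keep evolving when they are not served. Their applications include scheduling, maintenance and healthcare [1]. The standard heuristic, due to Whittle [2], gives each state an index and serves the arms with the highest indices. It is asymptotically optimal under a stability condition [3].

The index is defined by charging a penalty $\lambda$ for each activation of a single arm. The arm is indexable when its optimal sets of active states shrink as $\lambda$ grows. One table of indices then describes the optimal policies for all penalties, so it can be used with any budget and alongside any other arms. This table is easy to compute when the arm is known [4].

When the arm is unknown, a difficulty appears. Charles-Rebuffé, Gast and Gaujal [5] showed that arbitrarily accurate estimates of an indexable arm can be non-indexable. Their algorithm BLINQ extracts an index from such estimates and converges at rate $O(1/\sqrt T)$ after $T$ steps, with constants that depend on the unknown arm. This leaves two questions open. How many samples does a good index require in the worst case? And does the loss of indexability have a statistical cost?

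In this paper we answer both questions for large arms. The cost is the square of the horizon, and no sampling rule or estimator avoids it.

**Related work.** The relevant literature falls into three groups.

The first group learns policies for restless bandits. $Q$-learning of Whittle indices has asymptotic [6] and finite-time [7] analyses, and model-based methods are studied in [5, 8]. Wu et al. [9] bound the sample complexity of non-index policies designed for one budget. We know of no minimax rate for learning an index.

The second group learns a policy of an ordinary MDP. In the discounted case, optimal action values can be estimated from $\tilde O((1-\beta)^{-3}\varepsilon^{-2})$ samples per state-action pair [10]. Converting such estimates into a policy state by state gives the exponent 5. That loss was later removed [11, 12]. With average rewards, $\tilde O(H/\varepsilon^2)$ samples per pair suffice [13], and the logarithmic factors are now known [14]. A union bound extends these guarantees to all penalties in $[-1,1]$, but the resulting policies need not be nested. We show that for indices the exponent 5 cannot be improved.

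The third group studies restrictions on the learner. Prescribing the form of the output can cost time [15] or samples [16], and limiting computation can cost samples [17]. We borrow the total-variance argument of [10], the idea of simulating an MDP whose hidden solution has been erased [18], and the use of nearly disjoint subsets of a secret, familiar from pseudorandomness [19].

**Contributions.** Our first contribution is an efficient algorithm with a guarantee that is uniform over indexable arms (Theorem 1). The second is a general way to build arms near the boundary of the indexable set, on which a good index must solve a prescribed system of constraints (Theorem 3). The third and main one is the matching lower bound (Theorem 4). The fourth is a trade-off between samples and computation at high accuracy (Theorems 9 and 10). The table omits logarithmic factors and assumes $\varepsilon\ll1/\tau$.

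| Task | Number of samples |
|---|---|
| Separate policies for the penalties in $[-1,1]$ | $SH/\varepsilon^2$ suffice [13] |
| Index, large $S$ | $SH\tau^2/\varepsilon^2$ are necessary and sufficient |
| Index, $\varepsilon\le 1/S$, unlimited time | $SH/\varepsilon^2$ suffice |
| Index, polynomial time | $S^{1-o(1)}H\tau^2/\varepsilon^2$ are necessary unless $\mathrm{NP}=\mathrm{RP}$ |

**Roadmap.** Section 2 defines the problem and Section 3 presents the algorithm. Section 4 gives the general construction, which Section 5 uses for the lower bound. Section 6 treats high accuracy. The longer proofs are in the appendices.

## 2 Definition of near-optimal indices

### 2.1 Arms and Whittle indices

An arm $\mathcal M$ has finitely many states, actions $0$ (passive) and $1$ (active), transition rows $P^a_s$, and known rewards $r^a_s\in[-1,1]$. A policy $\pi$ is identified with its set of active states. All arms in this paper are unichain.

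The penalized MDP $\mathcal M(\lambda)$ has rewards $r^a_s-\lambda a$. Let $g^\pi(\lambda)$ be the gain of $\pi$, and let $g^*(\lambda)$ and $b^*(\lambda)$ be the optimal gain and bias. We omit $\lambda$ when it is clear. The *gaps* and the *activation advantage* are
$$\Delta^a_s=g^*+b^*_s-(r^a_s-\lambda a)-P^a_sb^*,\qquad \alpha^*_s=\Delta^0_s-\Delta^1_s .$$
The Bellman equation reads $\min_a\Delta^a_s=0$. If $\varphi^\pi$ is the stationary distribution of $\pi$, then
$$g^*-g^\pi=\sum_s\varphi^\pi_s\,\Delta_s^{\pi(s)}.\tag{1}$$

Each $\alpha_s^*$ is continuous and piecewise affine in $\lambda$, positive near $-\infty$ and negative near $+\infty$. The arm is *indexable* if each $\alpha^*_s$ has exactly one zero $\lambda_s$, which is the *Whittle index* of $s$ [4, 5].

### 2.2 Near-optimal indices

**Definition 1.** An *index* is a real vector $w$ with one entry per state. Its policy at penalty $\lambda$ is $\pi_w(\lambda)=\{s:w_s>\lambda\}$. It is *$\varepsilon$-optimal* if $g^{\pi_w(\lambda)}(\lambda)\ge g^*(\lambda)-\varepsilon$ for every $\lambda$.

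The Whittle index is $0$-optimal. The definition says that the index policy loses at most $\varepsilon$ when the arm competes with a constant arm of any reward.

It also controls Whittle's relaxation, in which the budget holds on average, for any collection of arms and any budget. Indeed, choose the threshold $\lambda$ at which the total activation crosses the budget, and mix the policies $\{w>\lambda\}$ and $\{w\ge\lambda\}$. By weak duality, the loss is at most $\varepsilon$ per arm. Remark 1 shows that neither the values nor the exact order of Whittle indices can be learned with a uniform guarantee.

### 2.3 Learning model

**Definition 2.** The class $\mathcal C(S,H,\tau)$ consists of the indexable arms with at most $S$ states such that:

1. $\mathrm{sp}(b^*(\lambda))\le H$ for every $\lambda$, where $\mathrm{sp}(b)=\max b-\min b$;
2. for some state $o$, the first time $T\ge1$ at which the arm is in $o$ satisfies $\mathbb E^\pi_sT\le\tau$ for all $s$ and $\pi$.

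For such an arm, with trajectory $(S_t,A_t)$,
$$b^*_s-b^*_o=\max_\pi\mathbb E^\pi_s\sum_{t<T}\big(r^{A_t}_{S_t}-\lambda A_t-g^*\big),\qquad r^a_s-\lambda a-g^*\le2.\tag{2}$$
The inequality holds because always playing $a$ earns at least $-1-\lambda a$. For the less penalized action, the same quantity is at least $-2$. Hence the span never exceeds $4\tau$. We assume $1\le H\le4\tau$ and $\varepsilon\le1$ throughout.

A learner knows $S,H,\tau$, the states and the rewards. It queries state-action pairs adaptively and receives an independent next state for each query. Let $N^*(S,H,\tau,\varepsilon)$ be the least number of queries with which some learner returns an $\varepsilon$-optimal index with probability at least $2/3$ on every arm of the class.

Our lower bounds also hold in the single-trajectory model of [5], which is weaker. Our upper bounds apply there once every pair has been visited often enough.

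**Discounted arms.** Consider an arm with discount factor $\beta$ and values $v^\pi$. Send it to a fixed state $o$ with probability $1-\beta$ at each step. The resulting average-reward arm has
$$\tau=1/(1-\beta),\qquad g^\pi=(1-\beta)v^\pi_o,\qquad b^*=v^*,$$
and the same advantages. It can be simulated from the original arm. Our model therefore covers both criteria.

## 3 FISC: an index learning algorithm with a uniform guarantee

Fix a confidence level $\delta\in(0,1)$. Let $\Lambda$ be the set of multiples of $\varepsilon/(6\tau)$ in $[-H-4,H+4]$. For a sample size $n$, put
$$\iota=\log(8S|\Lambda|/\delta),\qquad \xi=\sqrt{H\iota/n}.$$

**Algorithm FISC (FIrst Significant Crossing).**

1. Draw $n$ transitions from each state-action pair and form the empirical arm $\widehat{\mathcal M}$.
2. For each $\lambda\in\Lambda$, compute its advantages $\hat\alpha^*_s(\lambda)$ by linear programming.
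3. Return $w_s=\min\{\lambda\in\Lambda:\hat\alpha^*_s(\lambda)<-\varepsilon/3\}$.

If a step is undefined, the output is arbitrary. The running time is polynomial, whether or not $\widehat{\mathcal M}$ is indexable.

**Theorem 1.** *Let $\mathcal M\in\mathcal C(S,H,\tau)$ and $n\ge10^5H\tau^2\iota/\varepsilon^2$. With probability at least $1-\delta$, for every real $\lambda$, all actions of $\pi_w(\lambda)$ have gap at most $\varepsilon$. In particular, $w$ is $\varepsilon$-optimal.*

The proof uses the next lemma, established in Appendix A. Say that an arm $\mathcal M'\in\mathcal C(S,H,\tau)$, with the states and rewards of $\mathcal M$, *fits the data* if its optimal bias $b'(\lambda)$ satisfies
$$\big|(P'^a_s-\hat P^a_s)\,b'(\lambda)\big|\le\xi\Big(1+\tfrac1H\mathrm{Var}_{\hat P^a_s}b'(\lambda)\Big)\qquad\text{for all }s,\ a\text{ and }\lambda\in\Lambda.\tag{3}$$

**Lemma 2.** *Let $n\ge\max(2\tau^2,36H)\,\iota$. With probability at least $1-\delta$, the arm $\widehat{\mathcal M}$ is unichain, $\mathcal M$ fits the data, and every arm $\mathcal M'$ that fits the data satisfies, on $\Lambda$,*
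$$|g'^*-\hat g^*|\le10\xi,\qquad|\alpha'^*_s-\hat\alpha^*_s|\le100\,\tau\xi .$$

*Proof of Theorem 1.* By Lemma 2, $|\hat\alpha^*_s-\alpha^*_s|\le\varepsilon/3$ on $\Lambda$. Since $|\alpha^*_s(\lambda)+\lambda|\le H+2$, we have $|\lambda_s|\le H+2$ and $w_s$ is well defined. Moreover $\alpha^*_s(w_s)<0$, so $w_s>\lambda_s$.

On each affine piece, the slope of $\alpha^*_s$ is $-1-(P^1_s-P^0_s)h$, where $h$ is the bias of some policy for the reward $A_t$. If $\bar a$ is the activation rate of that policy, then
$$h_s-h_o=\mathbb E_s\sum_{t<T}(A_t-\bar a)\in[-\bar a\tau,(1-\bar a)\tau].$$
Thus $\alpha^*_s$ is $2\tau$-Lipschitz.

The action of $\pi_w(\lambda)$ at $s$ has a positive gap only if $\lambda_s<\lambda<w_s$. The largest grid point $\lambda'\le\lambda$ then satisfies $\hat\alpha_s^*(\lambda')\ge-\varepsilon/3$. Hence $\alpha^*_s(\lambda)\ge-\varepsilon$, and (1) concludes. ∎

In Lemma 2, advantages are estimated $\tau$ times less accurately than gains. FISC decides state by state and pays the larger error. We now show that every learner must pay it.

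## 4 Topology of indexable MDPs: encoding constraints at the boundary

We build arms in which the penalty selects one of several MDPs, called modes, on a common set of nodes. The actions that an index takes in the different modes are then nested.

### 4.1 Networks

Fix an integer $K\ge1$ and a cost $c>0$. Put
$$\beta=1-\frac1\tau,\quad\ell=K+4,\quad\gamma=\beta^\ell,\quad\Gamma=\frac1{K+1},\quad\bar c=\frac c{1-\gamma},\quad q=\frac\ell H .$$
We assume
$$\gamma\ge\tfrac12,\qquad\bar c<\Gamma,\qquad10\ell\le H\le\tau .\tag{4}$$
In particular $1-\gamma\le q\le1/10$.

A *coin* with bias $\kappa\in[0,4c]$ is a pair of nodes $+$ and $-$, with rewards $\pm\frac12$. It moves from $-$ to $+$ with probability $q$, moves from $+$ to $-$ with probability $q(1+\kappa)$, and otherwise stays. It is always entered at a uniformly random node. It is *fair* if $\kappa=0$.

With discount $\gamma$, the values of its two nodes differ by $\Theta=1/(1-\gamma+\gamma q(2+\kappa))$, and their mean is $-\gamma q\kappa\Theta/(2(1-\gamma))$. Since $\kappa\le1$, we have $1/(4q)\le\Theta\le1/(2q)$. Hence
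$$-\bar c\le-\frac{\kappa}{4(1-\gamma)}\le\text{value of the coin}\le-\frac{\kappa}{16(1-\gamma)}.\tag{5}$$

A *network* consists of coins, an absorbing sink with reward $0$, and *inner nodes*, one of which is the start $x_0$. In each *mode* $m\in\{0,\dots,K\}$, action $a\in\{0,1\}$ at an inner node $x$ earns $R_m(x,a)\in[-c,0]$. It then leads, with law $p_m(x,a)$, to an inner node, a coin or the sink. Coins and the sink ignore actions and modes, and we use the same notation for their rewards and transitions. The discount is $\gamma$.

An inner node is *off* in a mode if both actions lead to the sink with reward $0$. We require that:

- all inner nodes are off in modes $0$ and $K$;
- for each $i$, one of the modes $i-1,i$ is obtained from the other by switching off a set $X_i$ of inner nodes.

For $\sigma\le0$, the *stopping problem* $(i,\sigma)$ is the one of these two modes in which $X_i$ is on, with an added option. After choosing an action at a node of $X_i$, one may stop and receive $\sigma$ instead. Its value $W$ thus uses the action values
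$$\max\{\sigma,\ R+\gamma pW\}\ \text{ on }X_i,\qquad R+\gamma pW\ \text{ elsewhere.}$$

**Definition 3.** An *assignment* gives an action to every node. It is *consistent* if its actions are optimal at all nodes, in all stopping problems $(i,\sigma)$.

Let $W_m$ be the optimal value of mode $m$. For an assignment $a$, let $C_m(a)$ be the expected discounted cost paid at inner nodes, starting from $x_0$ in mode $m$.

### 4.2 The arm of a network

Put $\theta_i=1-2i\Gamma$ and $\mu_m=1-(2m+1)\Gamma$. Given an assignment $a^*$ and a small $\zeta\ge0$, the arm $\mathcal M_\zeta$ simulates one step from a node $x$ by a round of $\ell$ steps.

1. **Decision (one step).** In a state also called $x$, both rewards are $0$. The chosen action $a$ is recorded for the rest of the round.
2. **Compensation (two steps).** An *up* state has rewards $(r^0,r^1)=(-1,0)$ and a *down* state has rewards $(0,-1)$. If $a=0$, both steps are up with probability $1/(\beta+\beta^2)$. In all other cases both are down. This outcome is then forgotten.
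3. **Selection ($K$ steps).** Step $i$ has rewards $(0,\theta_i)$. The mode $m$ is the number of activations before the first passive action of this phase, or $K$ if there is none. Until the mode is determined the state is $(x,a,i)$, which we call *undecided*. Afterwards the state also records $m$.
4. **Payment (one step).** The arm enters the state $(x,a,m,\pm)$ with probability $(1\pm R)/2$, where $R=R_m(x,a)-\zeta\mathbf 1_{a\ne a^*(x)}$. This state pays $\pm1$ under both actions. The next node is drawn from $p_m(x,a)$.

Finally, add restarts to $o=x_0$ with probability $1/\tau$, as in Section 2.3, and delete the states that cannot be reached from $o$. The arm is communicating and has $O(K^2)$ states per node. Its rewards do not depend on $a^*$ or $\zeta$, and its transition rows are within $\zeta$ of those of $\mathcal M_0$ in $\ell_1$ norm.

**Theorem 3.** *Assume (4), let $a^*$ be consistent, and let $\zeta>0$ be small enough.*

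*(i) The arm $\mathcal M_\zeta$ is indexable, with bias span at most $H$ for every penalty and return time at most $\tau$.*

*(ii) If $w$ is an $\varepsilon$-optimal index of $\mathcal M_\zeta$, then the assignments $a_m(x)=\mathbf 1\{w_x>\mu_m\}$ are nondecreasing in $m$, and*
$$C_m(a_m)\le2\tau\varepsilon-W_m(x_0).$$

**Sketch of the proof.** For $|\lambda|\le1$, compensation cancels the penalty paid at a decision state. At $\lambda=\mu_m$, selecting a mode other than $m$ costs more than it can gain. Between two consecutive $\mu_m$, the arm solves a stopping problem. Consistency then keeps the optimal action of each decision state constant on $[-1,1]$, and $\zeta$ breaks the ties. The details are in Appendix B.

**Remark 1.** The action $a^*$ at the sink is arbitrary. The proof shows that the Whittle index of the sink's decision state is below $-1$ for one choice and above $1$ for the other, while payment states have index $0$. The two arms are arbitrarily close. So no sample size that depends only on $S,H,\tau$ determines the values or the order of the indices.

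## 5 The price of an index

**Theorem 4.** *There is an absolute constant $C$ with the following property. If*
$$\log^CS\le H\le\tau,\qquad\varepsilon\le\frac1{\tau\log^CS},\qquad S\ge\max\{C,(\tau/\varepsilon)^C\},$$
*then*
$$N^*(S,H,\tau,\varepsilon)\ \ge\ \frac{SH\tau^2}{\varepsilon^2\log^CS}.$$
*With Theorem 1, this gives $N^*=\tilde\Theta(SH\tau^2/\varepsilon^2)$ in this range.*

The hard arms are communicating, and the proof uses only $O(\log\tau)$ penalties, all in $[-1,1]$. It also allows the learner to sample the arm without its restarts. Section 2.3 and the bound on all gaps in Theorem 1 therefore give the following.

**Corollary 1.** *For indexable arms with discount factor $\beta$,*
$$\tilde\Theta\left(\frac{S}{(1-\beta)^5\varepsilon^2}\right)$$
*samples are necessary and sufficient to learn an index that loses at most $\varepsilon$ in value, from every state and for every penalty. The lower bound holds when $1/(1-\beta)$ and $1/\varepsilon$ are at least $\log^CS$, and $S$ is at least $C$ and $((1-\beta)^2\varepsilon)^{-C}$.*

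Taking $H$ and $1/(\tau\varepsilon)$ polylogarithmic in Theorem 4 gives $\tilde\Omega(S/\varepsilon^4)$. So a small bias span does not restore the rate $S/\varepsilon^2$ of ordinary MDPs.

**Idea of the proof.** The start offers many *candidates*, each of which sends the arm to a random *leaf*. An active leaf is an exit. A passive leaf charges a small cost and returns to the start. At a single penalty, one could simply activate every leaf. An index must keep those leaves active at all smaller penalties, and there the arm checks that few leaves are active. With few exits, only one hidden candidate escapes the costly loop in time. Finding it requires many samples.

### 5.1 Construction

Put
$$k=3\lceil\log_2\tau\rceil,\qquad d=2\lceil\log_2(2^k\tau^3/\varepsilon^2)\rceil,\qquad L=\lfloor\log_2(S/\log^5S)\rfloor .$$

**Blocks and tuples.** There are $d$ rows of $4^d$ *blocks*. Each block contains $G$ coins, where $G$ is the least power of two with $d4^dG\ge2^L$. The coins of a block are divided equally among the *labels* $v\in\{0,1\}^k$. One hidden coin in each block is fair, and all others have a common bias $\kappa$. Let $y_j$ be the label of the fair coin of block $j$.

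A *tuple* $e=(j_1,\dots,j_d)$ contains one block from each row. We write $y_e=y_{j_1}\oplus\dots\oplus y_{j_d}$, with bitwise addition modulo 2.

**Lemma 5.** *For $d\ge5$, there is a list $E$ of $16^d$ tuples such that:*

*(a) each block lies in at most a fraction $2\cdot4^{-d}$ of the tuples;*

*(b) if a set $F$ contains at most $1/64$ of the blocks, then at most a fraction $2\cdot2^{-d}$ of the tuples have $d/2$ or more blocks in $F$.*

*Proof.* Draw the tuples independently and uniformly. The number $X$ of blocks of a tuple that lie in $F$ satisfies
$$\mathbb P(X\ge d/2)\le4^{-d}\,\mathbb E16^X\le4^{-d}\exp(15d/64)\le2^{-d}.$$
By Chernoff and union bounds, (a) or (b) fails with probability at most $d4^d\exp(-4^d/3)+2^{d4^d}\exp(-8^d/3)<1$. ∎

**Variables.** For each $e\in E$ and each binary word $u$ of length at most $k$, there is an inner node $z_{e,u}$, called a variable of depth $|u|$. Its *true action* is active exactly when $u$ is a prefix of $y_e$. The variables of depth $k$ are the leaves.

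**Tests.** A choice from a list is implemented by a balanced binary tree of inner nodes with zero rewards. Each of the following tests makes a claim about the hidden labels.

- $\mathrm{Test}(j,v)$ claims that $y_j=v$. One chooses a coin of block $j$ with label $v$ and enters it.
- $\mathrm{Test}(e,t,v)$ claims that $y_{j_1}\oplus\dots\oplus y_{j_t}=v$. For $t=1$ it is $\mathrm{Test}(j_1,v)$. For $t>1$, one chooses a label $v'$. The next node is $\mathrm{Test}(j_t,v')$ with probability $1/t$, and $\mathrm{Test}(e,t-1,v\oplus v')$ otherwise.
- $\mathrm{Test}(z,a)$, for $z=z_{e,u}$, claims that $a$ is the true action of $z$. One chooses a label $v$ such that $y_e=v$ would imply the claim, and moves to $\mathrm{Test}(e,d,v)$. We use this test only when such a label exists.

The tests form an acyclic graph. The *height* of a test node is the length of its longest path to a coin. The largest height is $D=O(dk+L)=O(\log^2S)$.

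**Candidates.** There are $2^L$ candidate nodes, one of which, $i^*$, is *good*. Under either action, a candidate moves to a leaf $z_{e,v}$ with $e$ uniform in $E$. The good candidate uses $v=y_e$. The others use an independent uniform label.

**Working modes.** In a working mode all tests are on, and any other inner node that is not mentioned is off. Rewards are zero unless stated.

In the *main mode*, $x_0$ is the root of a complete binary tree of depth $L$ that chooses a candidate. An active leaf $z$ moves to $\mathrm{Test}(z,1)$. A passive leaf pays $c$ and moves to $x_0$.

A *check mode* is given by a list of disjoint pairs $(z,z')$ of variables and a *forbidden* action.

- The start moves to the first variable $z$ of a uniformly random pair.
- From $z$, the passive action leads to $x_0$ and the active action leads to $z'$.
- At $z'$, the forbidden action pays $c$ and returns to $z$. The other action $a$ leads to $\mathrm{Test}(z',a)$.

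A pair is *violated* if $z$ is active and $z'$ takes the forbidden action. Level $t$ has three check modes, whose pairs range over $e\in E$ and $|u|=t-1$:

| Check | $z$ | $z'$ | Forbidden action |
|---|---|---|---|
| 1 | $z_{e,u0}$ | $z_{e,u1}$ | active |
| 2 | $z_{e,u0}$ | $z_{e,u}$ | passive |
| 3 | $z_{e,u1}$ | $z_{e,u}$ | passive |

The true actions violate no pair.

**Order of the modes.** In mode $m\le D$, only the test nodes of height at most $m$ are on. Call mode $D$ *neutral*. Next come the main mode and then checks 1, 2, 3 of levels $k,k-1,\dots,1$. Each of these working modes is followed by a copy of the neutral mode. The last $D$ modes switch the tests off by decreasing height. Thus $K=2D+6k+2=O(\log^2S)$.

**Parameters.** Define $c$, $\kappa$ and $n_0$ by
$$\bar c=100L\tau\varepsilon,\qquad\kappa=64\,d\,c\,(1-\gamma),\qquad n_0=\frac{H\tau^2}{10^8d^2L^2\ell^5\varepsilon^2}.\tag{6}$$
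Since $1-\gamma\le\ell/\tau$, the hypotheses of Theorem 4 with $C$ large imply (4), $\kappa\le4c$ and $\gamma^{D+L+2}\ge\frac12$.

The numbers $2^k$ and $2^d$ are bounded by fixed powers of $\tau/\varepsilon$. So, for $C$ large, $G\ge2^k$ and the network has $O(2^L)$ nodes. The arm then has $O(2^L\log^4S)\le S$ states. Its states and rewards do not depend on the fair coins or on $i^*$.

One transition of a biased coin has Kullback–Leibler divergence from that of a fair coin at most
$$\frac{(q\kappa)^2}{q(1-q)}\le2q\kappa^2\le\frac1{n_0}.\tag{7}$$

### 5.2 A good index reveals the good candidate

Let $a^*$ take the true action at each variable, point toward $i^*$ along its branch of the tree, and act optimally within the tests. It is arbitrary elsewhere.

**Lemma 6.** *The assignment $a^*$ is consistent, and $W_m(x_0)=0$ in every working mode.*

*Proof.* A test with a true claim has value $0$, because one can reach fair coins only.

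If the claim of $\mathrm{Test}(e,t,v)$ is false, every policy reaches a biased coin with probability at least $1/t$. This follows by induction: one of the two next claims is false, and $(1-\frac1t)\frac1{t-1}=\frac1t$. By (5) and (6), a biased coin is worth at most $-4dc$. Hence
$$\text{an action that leads to a false test is worth at most }-4c\gamma^{D+1}\le-2c.\tag{8}$$

First let $X_i$ be the set of test nodes of one height. The stopping option does not affect their successors, and it replaces each of their action values by its maximum with $\sigma$. Optimal actions remain optimal.

Now consider the stopping problem of a working mode. The tests are unaffected, and all inner nodes have nonpositive value. Starting from $x_0$, the assignment $a^*$ pays no cost and enters only true tests. So $x_0$ has value $0$, with or without stopping.

The same argument shows that $a^*$ has value $0$, and is optimal, at the following nodes:

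- in the main mode, the branch toward $i^*$ and the truly active leaves;
- in a check mode, every $z$, and every $z'$ whose true action is not forbidden.

At any other leaf or $z'$, the true action is worth $\max(\sigma,-c)$. By (8), the other action is worth no more. Off the branch toward $i^*$, the two children of a tree node have equal values, since all bad candidates are identical. At all remaining nodes the action is irrelevant. ∎

**Lemma 7.** *If $w$ is an $\varepsilon$-optimal index of $\mathcal M_\zeta$, then its assignment in the main mode selects $i^*$.*

*Proof.* By Theorem 3 and Lemma 6, $C_m(a_m)\le2\tau\varepsilon=\bar c/(50L)$ in every working mode. Put $\varrho=2(1-\gamma)$.

*Each check has few violations.* In a check mode, let $A$ be the fraction of pairs with $z$ active, and $V$ the fraction of violated pairs. A violated pair is never left and costs $\gamma c/(1-\gamma^2)$. Therefore
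$$C_m(a_m)=\frac{\gamma^2c}{1-\gamma^2}\cdot\frac{V}{1-\gamma^2(1-A)}\ge\frac{\bar c}6\cdot\frac V{A+\varrho}.$$
It follows that $V\le(A+\varrho)/7$.

*Few leaves are active.* Let $f_t$ be the fraction of variables of depth $t$ that are active in check 1 of level $t$, and put $f_0=1$. Active sets grow with the mode. So at most a fraction $f_{t-1}$ of the variables of depth $t-1$ are active in any check of level $t$.

Write $A_j,V_j$ for the quantities of check $j$ at level $t$. We have $A_1\le A_2$, and $A_j\le f_{t-1}+V_j$ for $j=2,3$. Hence $V_j\le(f_{t-1}+\varrho)/6$ for $j=1,2,3$.

Suppose that a child is active in check 1. Then its parent is active in check 3, or the pair formed with its parent is violated in check 2 or 3. Moreover, the fraction of parents with two active children in check 1 is $V_1$. Thus
$$2f_t\le f_{t-1}+V_1+V_2+V_3\le\tfrac32f_{t-1}+\tfrac12\varrho .$$
This gives $f_k\le(3/4)^k+\varrho\le1/\tau+\varrho\le2\varrho$. The main mode precedes all checks, so its fraction $f$ of active leaves is at most $4(1-\gamma)\le\frac12$.

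*A bad candidate is too costly.* If one is selected, the cost in the main mode is
$$\frac{\gamma^{L+1}(1-f)\,c}{1-\gamma^{L+2}(1-f)}\ge\frac{c/4}{(L+6)(1-\gamma)}>\frac{\bar c}{50L},$$
a contradiction. ∎

### 5.3 The good candidate is hard to find

**Lemma 8.** *Draw $i^*$ and the fair coin of each block independently and uniformly. For some absolute constant $c_0>0$, a learner that makes at most $c_02^Ln_0$ queries to $\mathcal M_0$ finds $i^*$ with probability at most $1/2$.*

**Sketch of the proof.** The budget allows the learner to inspect only a small fraction of the blocks. By Lemma 5, almost every $y_e$ then contains many nearly uniform summands and is extremely close to uniform. A typical candidate is queried too rarely to return two overlapping tuples. Its answers are therefore almost as likely whether it is good or bad. The details are in Appendix C.

*Proof of Theorem 4.* There are finitely many choices of the hidden parameters. For small $\zeta>0$, Lemma 6 and Theorem 3 place all the corresponding arms $\mathcal M_\zeta$ in $\mathcal C(S,H,\tau)$.

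By Lemma 7, a successful learner with $N$ queries finds $i^*$ on $\mathcal M_\zeta$ with probability at least $2/3$. It then does so on $\mathcal M_0$ with probability at least $2/3-N\zeta$. Letting $\zeta\to0$, Lemma 8 gives $N>c_02^Ln_0$. By (6), this exceeds the stated bound for $C$ large. ∎

## 6 High accuracy: samples against computation

Some condition on $S$ is necessary in Theorem 4. Once the transition rows can be estimated well, a learner can search for an indexable arm that explains the data.

**Theorem 9.** *For $\varepsilon\le1/\tau$,*
$$N^*(S,H,\tau,\varepsilon)=\tilde O\left(\frac{SH}{\varepsilon^2}+\frac{S^2H}{\varepsilon}\right).$$

For $\varepsilon\le1/S$ this is the rate of ordinary policy learning. Efficient learners cannot attain it: among them, FISC remains nearly optimal.

**Theorem 10.** *Fix rationals $0<e_1\le e_2<e_3$ and $\nu>0$. Let $H=\lceil S^{e_1}\rceil$, $\tau=\lceil S^{e_2}\rceil$ and $\varepsilon=1/\lceil S^{e_3}\rceil$. Suppose that, for all large $S$, a learner running in time polynomial in $S$ returns an $\varepsilon$-optimal index on $\mathcal C(S,H,\tau)$ with probability at least $2/3$, using at most $S^{1-\nu}H\tau^2/\varepsilon^2$ queries. Then $\mathrm{NP}=\mathrm{RP}$.*

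Both proofs are in Appendix D.

## 7 Conclusion

We have shown that a large indexable arm requires $\tau^2$ times more samples for an index than suffice for separate near-optimal policies. The instability of indexability found in [5] thus has a statistical cost, and a simple model-based rule is minimax optimal up to logarithms.

Several questions remain. The constant $C$ in Theorem 4 is large and was not optimized. For unrestricted learners, we do not know the rate between the ranges of Theorems 4 and 9. Our lower bounds do not cover average-reward accuracies above $1/\tau$. Finally, the hard arms are highly structured, and it would be useful to identify natural classes on which the factor $\tau^2$ can be avoided.

## A Proof of Lemma 2: accuracy of the empirical advantages

We use the empirical Bernstein inequality [20, Theorem 1]. For $n$ i.i.d. variables in an interval of length $H$, with empirical variance $V$, the error of the empirical mean is at most $\sqrt{2V\iota/n}+3H\iota/n$ with probability at least $1-3\exp(-\iota)$. Since $\xi\le1/6$, this error is at most $\xi(\frac12+V/H)+3\xi^2\le\xi(1+V/H)$.

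The vector $\phi_s=\max_\pi\mathbb E^\pi_sT$ satisfies $\phi_s\ge1+\sum_{s'\ne o}P^a_{ss'}\phi_{s'}$. By Hoeffding's inequality and $n\ge2\tau^2\iota$, each inequality
$$\phi_s\ge\tfrac12+\sum_{s'\ne o}\hat P^a_{ss'}\phi_{s'}$$
fails with probability at most $\exp(-\iota)$. By a union bound, with probability at least $1-\delta$, all these inequalities hold and $\mathcal M$ fits the data. Then $\hat{\mathbb E}^\pi_sT\le2\tau$ for all $s$ and $\pi$, and $\widehat{\mathcal M}$ is unichain.

Fix $\lambda\in\Lambda$ and an arm that fits the data. Denote its quantities by $P,g,b,\Delta$, with $b$ shifted into $[0,H]$. For any probability vector $p$,
$$\mathrm{Var}_p\,b\le p(b^2)-b_s^2+2H(b_s-pb)^+.\tag{9}$$
Put $\eta^a_s=(P^a_s-\hat P^a_s)b$. By definition of the gaps,
$$b_s-\hat P^a_sb=r^a_s-\lambda a-g+\Delta^a_s+\eta^a_s.\tag{10}$$
Combining (2), (3), (9) and (10) gives
$$|\eta^a_s|\le\xi\Big(5+2\Delta^a_s+2|\eta^a_s|+\frac{\hat P^a_s(b^2)-b_s^2}H\Big).$$
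Sum this along an empirical trajectory until time $T$. The last term telescopes, so for every policy $\pi$,
$$\hat{\mathbb E}^\pi_s\sum_{t<T}|\eta|\le10\xi\,\hat{\mathbb E}^\pi_sT+\hat{\mathbb E}^\pi_s\sum_{t<T}\Delta+2\xi H\,\mathbf 1_{s\ne o}.\tag{11}$$
By (10) and the identity in (2) applied to $\widehat{\mathcal M}$,
$$(\hat b^*_s-\hat b^*_o)-(b_s-b_o)=\max_\pi\hat{\mathbb E}^\pi_s\sum_{t<T}(g-\hat g^*-\Delta-\eta).$$
We bound the maximum from above by (11), and from below by applying (11) to a policy with zero gaps.

For $s=o$ the left side vanishes, which gives $|g-\hat g^*|\le10\xi$. For general $s$, its absolute value is then at most $40\tau\xi+2\xi H\le48\tau\xi$. Finally, (3) gives $|\eta^a_s|\le\xi(1+H/4)\le2\tau\xi$. The two advantages differ by at most $\mathrm{sp}(\hat b^*-b)+2\max|\eta|\le100\tau\xi$. ∎

## B Proof of Theorem 3: the arm of a network is indexable

By Section 2.3, we may work with the $\beta$-discounted arm without restarts.

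**Reduction to the nodes.** The best one-step rewards of up and down states are $r_\uparrow=\max(-1,-\lambda)$ and $r_\downarrow=\max(0,-1-\lambda)$. The best total over the first three steps of a round is $-\lambda+(\beta+\beta^2)r_\downarrow$ after action 1, and $r_\uparrow+(\beta+\beta^2-1)r_\downarrow$ after action 0. The difference is
$$\psi(\lambda)=(-1-\lambda)^+-(\lambda-1)^+ .$$
Compared with the best rewards of the selection phase, selecting mode $m$ loses $\beta^{\ell-1}\rho_m$, where
$$\rho_m=\sum_{i\le m}\omega_i(\lambda-\theta_i)^++\omega_{m+1}(\theta_{m+1}-\lambda)^+,\qquad\omega_i=\beta^{i-K-1}\ge1.$$
The last term is absent for $m=K$.

Let $\Phi$ be the best discounted reward of a round, excluding the payment $\pm1$. It does not depend on the node. Write the optimal value of the decision state $x$ as $\Phi/(1-\gamma)+\beta^{\ell-1}W(x)$. Then
$$W(x)=\max_{a,m}\big\{\beta^{1-\ell}(a\psi-\psi^+)-\rho_m+Q_m(x,a)\big\},\tag{12}$$
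where
$$Q_m(x,a)=R_m(x,a)-\zeta\mathbf 1_{a\ne a^*(x)}+\gamma\,p_m(x,a)W .$$

The first two terms in (12) are nonpositive, and some pair $(a,m)$ makes both vanish. By (5), $W$ and $Q_m$ therefore lie in $[-\bar c-\zeta/(1-\gamma),0]$ at inner nodes. At other nodes, $Q_m$ does not depend on $m$. For small $\zeta$ we obtain, for every $\lambda$,
$$|Q_m(x,a)-Q_{m'}(x,a)|<\Gamma.\tag{13}$$
Hence a mode with $\rho_m\ge\Gamma$ never attains the maximum. Only mode $0$ matters for $\lambda\ge\mu_0$, only mode $K$ for $\lambda\le\mu_K$, and only modes $i-1$ and $i$ on $[\mu_i,\mu_{i-1}]$.

On $[\mu_i,\mu_{i-1}]$ we have $\rho_{i-1}=\omega_i(\theta_i-\lambda)^+$ and $\rho_i=\omega_i(\lambda-\theta_i)^+$. Call these two modes *on* and *off*, according to the status of $X_i$, and put
$$u=\rho_{\rm on}-\rho_{\rm off}=\pm\omega_i(\lambda-\theta_i).$$
For $\zeta=0$, equation (12) is the stopping problem $(i,\min(u,0))$, so $a^*$ is optimal. In modes $0$ and $K$ nothing depends on the action. Thus $a^*$ is optimal on all of $[-1,1]$. Taking $\zeta>0$ leaves $W$ unchanged there and makes $a^*$ strictly optimal.

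**Each advantage has one zero.** There are three kinds of states.

*Decision states.* On $[-1,1]$ the advantage is nonzero, with the sign of $2a^*(x)-1$. For $|\lambda|\ge1$ it equals $\psi(\lambda)+\beta^{\ell-1}\zeta(2a^*(x)-1)$. It therefore vanishes exactly once.

*Undecided states $(x,a,i)$.* The advantage is a positive multiple of
$$\max_{m\ge i}(Q_m-\rho_m)-(Q_{i-1}-\rho_{i-1}).$$
For $\lambda\ge\mu_{i-1}$, every $m\ge i$ has $\rho_m\ge\rho_{i-1}+\Gamma$, so this is negative by (13). For $\lambda\le\mu_i$, we have $\rho_{i-1}\ge\Gamma$ and $\rho_m=0$ for some $m\ge i$, so it is positive.

In between, it equals $Q_i-Q_{i-1}+\omega_i(\theta_i-\lambda)$. If $x\notin X_i$, then $Q_i=Q_{i-1}$. Otherwise it equals, up to sign,
$$u-R_{\rm on}(x,a)-\gamma\,p_{\rm on}(x,a)W.$$
The stopping reward is collected at most once, so $W$ is 1-Lipschitz in $u$. In both cases the expression is strictly monotone and has exactly one zero.

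*Other states.* Both actions have the same transitions, so the advantage is $r^1_s-r^0_s-\lambda$.

**Span.** Subtract $\max(0,-\lambda)$ from all penalized rewards. The best reward of each state is then in $[-1,1]$, so $|v^*|\le\tau$. From any state, a decision state is reached after a deterministic number $t\le\ell$ of steps, and $(1-\beta^t)\tau\le\ell$. So every value is within $2\ell$ of the range of values of the decision states. This gives
$$\mathrm{sp}(v^*)\le4\ell+\mathrm{sp}(W)\le4\ell+\frac1{2q}+1\le H .$$
The restarts give the return time, which proves (i).

**Costs.** The $a_m$ are nondecreasing because $\mu_m$ decreases. Take $\lambda=\mu_m$ and $\pi=\pi_w(\lambda)$. Here $W=W_m$. Define $W^\pi$ from $v^\pi$ in the same way as $W$ from $v^*$. Let $C(x)\le\bar c$ be the cost of $a_m$ from $x$ in mode $m$.

If $\pi$ selects another mode at an inner node $x$, then $W^\pi(x)\le-\Gamma<-C(x)$. If it selects $m$, then
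$$W^\pi(x)+C(x)\le\gamma\,p_m(x,a_m(x))\,(W^\pi+C).$$
Entering a coin or the sink contributes a nonpositive term on the right. So the maximum of $W^\pi+C$ over inner nodes cannot be positive. Consequently
$$\varepsilon\ge g^*-g^\pi=\frac{\beta^{\ell-1}}\tau\big(W_m(x_0)-W^\pi(x_0)\big)\ge\frac{W_m(x_0)+C_m(a_m)}{2\tau}.\qquad∎$$

## C Proof of Lemma 8: adaptive sampling does not find the candidate

In $\mathcal M_0$, only the transitions of coins and candidates depend on the hidden parameters. We may therefore assume that the learner is deterministic and makes $N=\lfloor c_02^Ln_0\rfloor$ queries, each to a coin or a candidate. For $C$ large, the parameters satisfy
$$n_0\ge1,\qquad2^{d/2}\ge2^kn_0,\qquad N\ge|E|^2 .$$

Let $\mathbb P_i$ be the law of the experiment given $i^*=i$, and let $\mathbb P_0$ be its law when all candidates are bad. Under $\mathbb P_0$ the likelihood factorizes over blocks, so the $y_j$ are independent given the transcript. Let $\nu_j$ be the posterior law of $y_j$, and $U$ the uniform law on labels. Call block $j$ *exposed* if $\|\nu_j-U\|_1>\frac12$.

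**Few blocks are exposed.** Put $\vartheta=\sqrt{c_0}$. Let $\mathcal A_j$ be the event that block $j$ receives at most $\vartheta Gn_0$ queries. Since $d4^dG\ge2^L$, this event fails for at most a fraction $\vartheta$ of the blocks.

Fix $j$, and let $\mathbb P'$ be obtained from $\mathbb P_0$ by making all coins of block $j$ biased. Let $Z_g$ be the likelihood ratio of the transcript, relative to $\mathbb P'$, when coin $g$ of that block is fair. Let $\bar Z$ be the mean of the $Z_g$. Then $\mathbb P_0$ has density $\bar Z$, and the posterior probability of $g$ is $Z_g/(G\bar Z)$. Hence
$$\mathbb E_0\big[\|\nu_j-U\|_1\mathbf 1_{\mathcal A_j}\big]\le\frac1G\sum_g\mathbb E'\big[|Z_g-\bar Z|\mathbf 1_{\mathcal A_j}\big]\le\frac2G\sum_g\mathbb E'\big[|Z_g-1|\mathbf 1_{\mathcal A_j}\big].$$

Stop the learner just before it would violate $\mathcal A_j$, and let $N_g$ count its queries to coin $g$ until then. Pinsker's inequality, the chain rule and (7) bound the last expectation by $\sqrt{2\mathbb E'N_g/n_0}$. Since $\sum_gN_g\le\vartheta Gn_0$, the whole display is at most $2\sqrt{2\vartheta}$.

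The expected fraction of exposed blocks is thus at most $\vartheta+4\sqrt{2\vartheta}$, which is below $1/640$ for small $c_0$. With probability at least $0.9$, at most $1/64$ of the blocks are exposed. Call this event $\mathcal G$.

**Most candidates are quiet.** Call a candidate *quiet* if:

1. it receives at most $n_0/100$ queries;
2. the tuples it returns are pairwise disjoint;
3. each of these tuples has more than $d/2$ unexposed blocks.

At most $100c_02^L$ candidates fail condition 1.

Consider one of the first $n_0/100$ queries to a candidate. By Lemma 5(a), its tuple meets an earlier tuple of that candidate with probability at most $(n_0/100)\cdot2d4^{-d}\le1/n_0$. So, in expectation, at most $c_02^L$ further candidates fail condition 2.

For condition 3, draw in advance $N$ uniform entries of $E$, one for each possible query. The counts of the entries have variances summing to at most $N$. The largest count therefore has expectation at most $N/|E|+\sqrt N\le2N/|E|$. On $\mathcal G$, Lemma 5(b) shows that at most $2\cdot2^{-d}|E|$ entries violate condition 3. The expected number of candidates that fail it on $\mathcal G$ is at most $4N2^{-d}\le4c_02^L$.

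The expected fraction of quiet candidates under $\mathbb P_0$ is therefore at least $0.9-105c_0$.

**A quiet candidate could be the good one.** Suppose that candidate $i$ returned the pairs $(e_t,v_t)$. The likelihood ratio of the transcript is
$$\frac{d\mathbb P_i}{d\mathbb P_0}=\mathbb E_0\Big[\prod_t2^k\mathbf 1\{y_{e_t}=v_t\}\ \Big|\ \text{transcript}\Big].$$
If $i$ is quiet, its tuples are disjoint. The ratio is then $\prod_t2^k\nu_{e_t}(v_t)$, where $\nu_e$ is the convolution of the $\nu_j$ for $j\in e$.

For probability vectors, $\nu*\nu'-U=(\nu-U)*(\nu'-U)=(\nu-U)*\nu'$. Use the first identity for unexposed blocks and the second for exposed ones. This gives
$$\|\nu_{e_t}-U\|_1\le2^{-d/2}\le\frac1{2^kn_0}.$$
Each factor of the ratio is at least $1-1/n_0$, so the ratio is at least $0.99$. The probability of error is thus
$$2^{-L}\sum_i\mathbb P_i(\text{output}\ne i)\ge0.99\,\big(0.9-105c_0-2^{-L}\big)>\tfrac12.\qquad∎$$

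## D Proofs of Theorems 9 and 10: the high-accuracy regime

### D.1 Theorem 9

Take $\delta=1/6$ and $n\ge C'(H/\varepsilon^2+SH/\varepsilon)\,\iota$, with $C'$ a large constant. Choose any arm $\mathcal M'$ that fits the data, and return its Whittle indices rounded up to $\Lambda$. Since $\varepsilon\le1/\tau$, Lemma 2 applies. On its event, such an arm exists and $|g'^*-g^*|\le20\xi$ on $\Lambda$.

Put $y=2\iota/n$ and $\chi=HSy$. By Bernstein's inequality, with probability at least $1-\delta$, all entries satisfy $|\hat P-P|\le\sqrt{2Py}+y$. Write $\mathrm V$ and $\hat{\mathrm V}$ for the variances under a row of $P$ and the same row of $\hat P$. For every vector $v$ of span at most $2H$, centering and the Cauchy–Schwarz inequality give
$$|(\hat P-P)v|\le\sqrt{2Sy\,\mathrm V(v)}+2\chi\le\frac{\mathrm V(v)}{16H}+10\chi .$$
Also $\hat P\le2P+2y$ entrywise, so $\hat{\mathrm V}(v)\le2\mathrm V(v)+8H\chi$.

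Fix $\lambda\in\Lambda$, and let $\pi$ be the returned policy at $\lambda$. It has zero gaps in $\mathcal M'$. All rows and gaps below are those of its actions. Let $b,b'$ be the two optimal biases, and shift $u=b'-b$ into $[2H,4H]$.

Subtract (10) for the two arms. Using (3) and $\hat{\mathrm V}(b')\le2\hat{\mathrm V}(b)+2\hat{\mathrm V}(u)$, we get
$$\hat Pu-u\ge\Delta-22\xi-\frac{3\xi}H\big(\hat{\mathrm V}(b)+\hat{\mathrm V}(u)\big).$$
For $\xi\le1/96$ this implies $Pu-u\ge\Delta-z$, where
$$z=22\xi+11\chi+\frac{6\xi}H\mathrm V(b)+\frac{\mathrm V(u)}{8H}.$$
Therefore
$$P(u^2)-u^2\ge\mathrm V(u)+2u(Pu-u)\ge\mathrm V(u)+4H\Delta-8Hz.$$

The terms in $\mathrm V(u)$ cancel, and the left side averages to zero under $\varphi^\pi$. By (9) and (2), $\varphi^\pi\mathrm V(b)\le2H(2+\varphi^\pi\Delta)$. Hence
$$\varphi^\pi\Delta\le92\xi+22\chi+24\xi\,\varphi^\pi\Delta.$$
By (1), the loss is at most $130(\xi+\chi)\le\varepsilon/2$.

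The returned policy is constant from one grid point up to the next, and the loss of a fixed policy is 1-Lipschitz in $\lambda$. Outside the range of the grid, the returned policy is optimal. The index is thus $\varepsilon$-optimal with probability at least $2/3$. ∎

### D.2 Theorem 10

We use the following result of Feige [21]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses.

**The network.** Assume $\nu\le1$. For a formula with $B$ variables, take $S=B^{\lceil2/\nu\rceil}$. Define $L$ as in Section 5, and use (6) with $d=1$.

Boolean variable $j$ has a block of $G=2\lfloor2^L/B\rfloor$ coins, half labelled $0$ and half labelled $1$. It also has two inner nodes $z_{j,0}$ and $z_{j,1}$, one for each literal. The test for the active action at $z_{j,v}$ is $\mathrm{Test}(j,v)$, and the test for the passive action is $\mathrm{Test}(j,1-v)$.

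A working mode consists of disjoint *rings* of nodes and a *wanted* action. The start moves to the first node of a uniformly random ring. At a node of a ring, the wanted action leads to its test. The other action pays $c$ and moves to the next node of the ring. A ring is *violated* if none of its nodes takes the wanted action.

Each clause shares a variable with at most 12 others. So the clauses can be split greedily into at most 13 classes of disjoint clauses. Each class gives one mode, whose rings are the literals of its clauses and whose wanted action is active. A last working mode has the rings $\{z_{j,0},z_{j,1}\}$, with wanted action passive.

Add the neutral modes and the modes that switch the tests, as in Section 5. Here $K=O(\log S)$. For large $S$, the arm has at most $S$ states, and (4), $\kappa\le4c$, (7) and (8) hold.

**Satisfiable formulas.** Let $y$ be a satisfying assignment. In each block $j$, make one uniformly chosen coin with label $y_j$ fair. Let $a^*$ activate $z_{j,v}$ exactly when $v=y_j$, and act optimally in the tests.

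Every ring contains a node where $a^*$ takes the wanted action, and this action has value $0$. At the other nodes of the ring, $a^*$ is worth at least $\max(\sigma,-2c)$ in the stopping problem. By (8), the other action is worth no more. The tests are handled as in Lemma 6. So $a^*$ is consistent, and $W_m(x_0)\ge-2c$ in the working modes.

Let $w$ be an $\varepsilon$-optimal index of $\mathcal M_\zeta$. If $a_m$ violates a fraction $V$ of the rings of mode $m$, its cost is at least $\gamma V\bar c$. Theorem 3 gives
$$V\le\frac1{25L}+4(1-\gamma)=o(1).$$

Set variable $j$ to $1$ exactly when $z_{j,1}$ is active in the last working mode. A literal that is active in the mode of its clause is still active in that last mode. So a clause is satisfied unless its own ring, or the ring of one of its variables, is violated. The assignment therefore satisfies a fraction $1-o(1)$ of the clauses.

**Simulation.** Run the learner on the arm with $\zeta=0$ and no fair coin. This arm can be simulated from the formula in polynomial time, with negligible error.

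Suppose that the formula is satisfiable and the learner makes at most $N$ queries. On average over the choice of the fair coins, at most $2N/G$ queries of the simulated run go to those coins. By (7) and Pinsker's inequality, the average total variation distance to a run on $\mathcal M_\zeta$ is at most $\sqrt{N/(Gn_0)}+N\zeta$.

Since $B\le S^{\nu/2}$, we have $N/(Gn_0)\le S^{-\nu/2}\log^{O(1)}S$. Also $\zeta$ is arbitrarily small. So, with probability at least $2/3-o(1)$, the simulation yields an assignment that violates less than a fraction $\delta_0$ of the clauses. Accept exactly when it does. This is a polynomial-time algorithm with one-sided error for an NP-hard problem, so $\mathrm{NP}=\mathrm{RP}$. ∎
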